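\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short stability proof for a flexible triangular formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three agents in the plane can form a prescribed triangle with only two
controlled distances if the middle agent adds a rotated bias to its gradient
law. Garcia de Marina, Sun, Cao and Anderson showed that the desired shape is
locally exponentially stable for every angle $\theta\in(-\pi,\pi)$ between the
two links when the gain of the bias is positive and sufficiently small. We give
a shorter proof, which works for every positive gain. In polar coordinates the
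two links obey mirror images of one equation. Hence the difference of the
distance errors decays on its own, and what remains is to check the trace and
the determinant of a $2\times2$ matrix.
\end{abstract}

\noindent\textbf{Keywords:} Formation control, Flexible formations, Exponential
stability.

\section{Introduction}

Distance-based formation control usually relies on rigidity: the agents regulate
enough distances to fix their shape, and they need no common frame of
coordinates to do so (see \cite{anderson2008} and \cite{krick2009}). For a
triangle this means regulating all three sides. With two sides only, the
formation is flexible and the angle between them is free.

It was shown in \cite{marina2017} that an artificial bias at the middle agent
can fix this angle. Their main result (Theorem~5 there) is the local exponential
stability of the desired shape for a sufficiently small positive gain. Its proof
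adds the third side as a virtual link, closes the error dynamics with the law of
cosines, differentiates the resulting arccosine, and applies a perturbation
lemma to follow a zero eigenvalue as the gain leaves zero. The virtual links
were extended to general flexible formations in \cite{marina2018}, which refers
to the former paper for the three-agent calculation. We are not aware of another
proof of the theorem.

The goal of this paper is to prove the theorem with no virtual link and no
perturbation argument. We take the signed angle between the links as the third
variable, and we observe that the bias changes both lengths at the same rate. It
therefore cancels from the difference of the two distance errors, which leaves a
two-dimensional problem. The result is still local, but it holds for every
positive gain and all $\theta\in(-\pi,\pi)$, and the collinear target $\theta=0$
needs no special treatment.

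Several ingredients have appeared before. Working with a self-contained error
system, and then integrating the velocities, follows \cite{mou2016} and
\cite{marina2017}. The two distance equations are already subtracted in
\citet[proof of Proposition~1]{marina2017} in order to locate the equilibria for
$\theta=0$; here the same subtraction settles stability for all the angles.
Polar coordinates for the links are classical, and they have recently been used
in \cite{bautista2026} to design a different, gradient controller on trees.
Finally, the cancellation occurs because the bias acts along the bisector at the
middle agent, which is also the direction of motion in the angle-only laws of
\cite{basiri2010} and \cite{chen2019}.

We recall the controller in Section~\ref{sec:setup} and derive its error system
in Section~\ref{sec:error}. The theorem is proved in Section~\ref{sec:main},
where we also give the eigenvalues. Section~\ref{sec:con} concludes the paper.

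\section{Flexible formation of three agents}
\label{sec:setup}

\subsection{Distance-based control with a rotated bias}

We identify the plane with $\mathbb C$, so that the rotation by an angle $\alpha$
is the multiplication by $W(\alpha)=\cos\alpha+j\sin\alpha$, where $j^2=-1$. Let
$p=(p_1,p_2,p_3)$ be the positions of the agents and let $d_1,d_2>0$ be the
desired distances. We write $z_1=p_1-p_2$, $z_2=p_2-p_3$ and, for
$k\in\{1,2\}$,
\[
  r_k=|z_k|,\qquad \hat z_k=z_k/r_k,\qquad e_k=r_k-d_k .
\]
Given an angle $\theta$ and a gain $c$, the closed loop in \cite{marina2017} is
\begin{equation}
  \begin{cases}
    \dot p_1=-\hat z_1e_1\\
    \dot p_2=\hat z_1e_1-\hat z_2e_2+b\\
    \dot p_3=\hat z_2e_2,
  \end{cases}
  \qquad
  b=c\left(W(\tfrac\theta2)\hat z_1-W(-\tfrac\theta2)\hat z_2\right).
  \label{eq:sys}
\end{equation}

\subsection{Stability of the desired shape}

The desired shape is the set of equilibria
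\[
  \U=\{p:\ r_1=d_1,\ r_2=d_2,\ \hat z_2=W(\theta)\hat z_1\}.
\]
We call $\U$ \emph{locally exponentially stable} if there are
$\varepsilon,K,\lambda>0$ such that every solution with
$\dist(p(0),\U)<\varepsilon$ exists for all $t\ge0$ and satisfies
\begin{equation}
  \|p(t)-p^*\|\le K\exp(-\lambda t)\,\dist(p(0),\U)
  \label{eq:les}
\end{equation}
for some $p^*\in\U$ that depends on $p(0)$. Thus we ask both that the distance
to $\U$ decays exponentially and that the agents come to rest.

The only result we quote is Lyapunov's indirect method
\citep[Theorem~4.7 and Corollary~4.3]{khalil2002}. Let $f$ be continuously
differentiable near the origin, with $f(0)=0$. The origin of $\dot x=f(x)$ is
locally exponentially stable if and only if the Jacobian of $f$ at the origin is
Hurwitz, and it is unstable if this Jacobian has an eigenvalue with positive
real part.

\section{The error system in polar coordinates}
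\label{sec:error}

Write $\hat z_k=W(\varphi_k)$, and let $\gamma=\varphi_2-\varphi_1$ be the signed
angle between the links. Near $\U$ we choose the arguments so that the angle
error $\delta=\gamma-\theta$ lies in $(-\pi,\pi)$. The error vector
$x=(e_1,e_2,\delta)$ then vanishes exactly on $\U$.

From (\ref{eq:sys}) we have
\[
  \dot z_1=-2e_1\hat z_1+e_2\hat z_2-b,\qquad
  \dot z_2=-2e_2\hat z_2+e_1\hat z_1+b,
\]
while $\dot z_k=(\dot e_k+jr_k\dot\varphi_k)\hat z_k$. We divide the $k$th
equation by $\hat z_k$ and conjugate the second one, which gives
\begin{equation}
  \begin{cases}
    \dot e_1+jr_1\dot\varphi_1=-2e_1+e_2W(\gamma)+\beta\\
    \dot e_2-jr_2\dot\varphi_2=-2e_2+e_1W(\gamma)+\beta,
  \end{cases}
  \label{eq:polar}
\end{equation}
with the \emph{same} bias term in both lines, namely
\[
  \beta=c\left(W(\gamma-\tfrac\theta2)-W(\tfrac\theta2)\right)
       =c\,W(\tfrac\theta2)\,\big(W(\delta)-1\big).
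\]
The real and imaginary parts of (\ref{eq:polar}) yield
\begin{equation}
  \begin{cases}
    \dot e_1=-2e_1+e_2\cos\gamma+\Re\beta\\
    \dot e_2=-2e_2+e_1\cos\gamma+\Re\beta\\
    \dot\delta=-(e_2\sin\gamma+\Im\beta)/r_1-(e_1\sin\gamma+\Im\beta)/r_2 .
  \end{cases}
  \label{eq:err}
\end{equation}
Since $\gamma=\theta+\delta$ and $r_k=d_k+e_k$, this is an autonomous system in
$x$, and it is smooth near $x=0$.

Every term in (\ref{eq:err}) has a factor $e_1$, $e_2$, $\Re\beta$ or
$\Im\beta$, and these vanish at $x=0$. To linearize, it is therefore enough to
set $\gamma=\theta$ and $r_k=d_k$, and to replace $\beta$ by its first-order
part $jc\,W(\frac\theta2)\,\delta$. With $a=1/d_1+1/d_2$, the Jacobian is
\begin{equation}
  J=\begin{bmatrix}
    -2 & \cos\theta & -c\sin\frac\theta2\\[2pt]
    \cos\theta & -2 & -c\sin\frac\theta2\\[2pt]
    -\frac{\sin\theta}{d_2} & -\frac{\sin\theta}{d_1} & -ac\cos\frac\theta2
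  \end{bmatrix}.
  \label{eq:J}
\end{equation}

\section{Stability of the triangular shape}
\label{sec:main}

\begin{thm}
\label{th:main}
For all $d_1,d_2>0$, $\theta\in(-\pi,\pi)$ and $c>0$, the set $\U$ is locally
exponentially stable for system (\ref{eq:sys}).
\end{thm}

\begin{proof}
The first row of $J$ minus the second is $-(2+\cos\theta)\,[\,1\ \ {-1}\ \ 0\,]$.
Hence $-(2+\cos\theta)<0$ is an eigenvalue, the plane $e_1=e_2$ is invariant,
and the other two eigenvalues are those of the restriction of $J$ to this plane.
In the coordinates $(e_1,\delta)$ the restriction is
\[
  A=\begin{bmatrix}
    \cos\theta-2 & -c\sin\frac\theta2\\[2pt]
    -a\sin\theta & -ac\cos\frac\theta2
  \end{bmatrix}.
\]
Let $\kappa=ac\cos\frac\theta2$, which is positive. Since
$\cos\theta\cos\frac\theta2+\sin\theta\sin\frac\theta2=\cos\frac\theta2$, we have
\begin{equation}
  \tr A=-(2-\cos\theta+\kappa)<0,\qquad \det A=\kappa>0 .
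  \label{eq:trdet}
\end{equation}
So $J$ is Hurwitz, and there are $M,\lambda>0$ such that the solutions of
(\ref{eq:err}) with small $x(0)$ satisfy
$\|x(t)\|\le M\exp(-\lambda t)\|x(0)\|$.

It remains to return to the positions. The error $x$ is a smooth function of
$(z_1,z_2)$ near the compact circle $\{(d_1w,d_2W(\theta)w):|w|=1\}$, on which it
vanishes, and we have $|b|=|\beta|\le c|\delta|$. Hence, for some $L>0$ and all
$p$ close enough to $\U$,
\[
  \|x\|\le L\dist(p,\U),\qquad \|\dot p\|\le L\|x\| .
\]
If $p(0)$ is close to $\U$, then $x$ stays small, so that $r_1$ and $r_2$ stay
away from zero and $\dot p$ is bounded. The solution thus exists for all
$t\ge0$, and $\|\dot p(t)\|\le L^2M\exp(-\lambda t)\dist(p(0),\U)$. Integrating
from $t$ to $\infty$ shows that $p(t)$ has a limit $p^*$ that satisfies
(\ref{eq:les}) with $K=L^2M/\lambda$. Finally, $p^*\in\U$ because $x(t)\to0$.
\end{proof}

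\begin{remark}
By (\ref{eq:trdet}), the characteristic polynomial of $J$ is
\begin{equation}
  (s+2+\cos\theta)\,q(s),\qquad q(s)=s^2+(2-\cos\theta+\kappa)s+\kappa .
  \label{eq:poly}
\end{equation}
Under the assumptions of Theorem~\ref{th:main} we have $q(0)>0$ and
$q(-1)=\cos\theta-1\le0$. Therefore all the eigenvalues are real, and the slowest
one is the larger root $-\rho$ of $q$, with $0<\rho\le1$. Its product with the
other root is $\kappa$, and that root is smaller in modulus than $|\tr A|$, so
\[
  \frac{\kappa}{2-\cos\theta+\kappa}<\rho\le1 .
\]
In particular, the rate of the linearization tends to $1$ as $c\to\infty$.
\end{remark}

\begin{remark}
The conditions on $c$ and $\theta$ cannot be relaxed. Formula (\ref{eq:poly})
holds for all real $c$ and $\theta$. If $c=0$ or $\theta=\pm\pi$, then
$\kappa=0$ and $J$ is singular, so the origin of (\ref{eq:err}) is not
exponentially stable. If $c<0$ and $\theta\in(-\pi,\pi)$, then $\kappa<0$ and $J$
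has a positive eigenvalue, so the origin is unstable.
\end{remark}

\begin{remark}
For the collinear target $\theta=0$, the eigenvalues of $J$ are $-1$, $-3$ and
$-ac$, whereas those computed in \cite{marina2017} are $-1$, $-3$ and $-2ac$. The
two results are consistent. For $\theta=0$ and $e_1=e_2=0$ the virtual link has
length $d_1+d_2-\delta^2/(2a)+O(\delta^4)$, so its error is quadratic in $\delta$
and decays twice as fast. This length is therefore not a regular coordinate at
the collinear shape, while the signed angle is.
\end{remark}

\section{Conclusions}
\label{sec:con}

We have given an elementary proof that the flexible triangular formation of
\cite{marina2017} is locally exponentially stable for $\theta\in(-\pi,\pi)$. The
proof reduces to a trace and a determinant, it covers every positive gain, and
it gives the eigenvalues in closed form. We have not estimated the region of
attraction, which may depend on the gain, the angle and the distances.

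\end{document}
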